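# Scheduling Phased Processes on Heterogeneous Multi-core Systems: A (2 − 1/k + ε)-Approximation for k Core Types and Conditional Hardness Approaching 2

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study makespan minimization on a heterogeneous multicore (HEMC) system when each process passes through a known sequence of phases with different speedups. Preemption and migration are free. For every fixed number $k\ge2$ of core types and every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(2-1/k+\varepsilon)$-approximation, with any number of cores of each type. For big-small systems the ratio is $3/2+\varepsilon$. Our main result is that the limit 2 is optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$. Under this assumption, for all sufficiently large fixed $k$, no polynomial-time algorithm has ratio $2-k^{-\beta}$ on $k$ unrelated core types, where $\beta>0$ is an absolute constant. The lower bound holds for preemptive job shops. Hence the factor $2+\varepsilon$ of Bansal, Kimbrel and Sviridenko cannot be replaced by a constant below 2 that is valid for every fixed number of machines.

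## 1. INTRODUCTION

An HEMC system combines cores of different designs, and its scheduler must decide which process benefits most from which core. On a big-small system this benefit is measured by the scaling factor (SF), the small-core execution time divided by the big-core execution time. Chen and Tsay [1] give an analytical method for minimizing the makespan when each process has one SF. Real programs change their SF from phase to phase, and they leave that case for future work.

Table 1 shows why phases change the problem.

| Phase | Time on a big core | Time on a small core | SF |
|---|---|---|---|
| X | 6 | 18 | 3 |
| Y | 6 | 6 | 1 |

Table 1: Two sample phases

Run two processes, each containing both phases, on one big core and one small core. If each process is summarized by its overall SF of 2, the predicted optimum is 16. If the phase orders are XY and YX, the true optimum is 12. If both orders are XY, it is 15, because the two X phases need 9 time units together and a whole Y phase then remains. A scheduler must therefore align the phases of different processes as well as balance their loads.

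We ask how close to the optimum an efficient scheduler can come when it knows all phases in advance.

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon>0$. A deterministic polynomial-time algorithm schedules phased processes on any numbers of cores of $k$ types within a factor $2-1/k+\varepsilon$ of the optimum makespan. For $k=2$ there is a constant $C_\varepsilon$ such that the factor improves to $5/4+\varepsilon$ if one type has at least $C_\varepsilon$ cores, and to $1+\varepsilon$ if both do.*

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O((\log\log n)^2)})$. There is an absolute constant $\beta>0$ such that, for every sufficiently large fixed $k$, no polynomial-time algorithm has ratio $2-k^{-\beta}$ on $k$ cores of different types. This holds when each phase can run only on one designated core. It also holds when each phase can run on the other cores $k^2$ times more slowly.*

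Under this assumption, the best achievable ratio for $k$ types is thus $2-k^{-\Theta(1)}$ as $k$ grows. The lower bound needs many types that are not ranked by speed. It makes no claim about $k=2$.

Section 2 reviews related work. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 concludes.

## 2. RELATED WORK

IPC-driven scheduling [2] is a heuristic that gives big cores to the processes with the highest current SF. Without phases, linear programming gives an exact optimum on arbitrary cores [3], and [1] treats two types analytically. For general task graphs on two types without preemption, a ratio below 4.147 was recently obtained [9].

When there is one core per type and each phase has one admissible core, our problem is the preemptive job shop. The closest earlier algorithms are those of Bansal, Kimbrel and Sviridenko [4]. They obtain ratio $2+\varepsilon$ for any constant number of machines, and a ratio below 1.45 for two machines. Theorem 1 improves the first bound and allows arbitrary speeds and core counts. It does not improve the second. An approximation scheme is known when the number of operations per job is also constant [5].

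The closest earlier lower bound is due to Mastrolilli and Svensson [6]. They exclude an approximation scheme for the preemptive three-machine job shop unless NP has quasi-polynomial algorithms. For unit-length operations, the largest hardness factor we know of is $5/4$, with an unbounded number of machines [7]. Guruswami, Ren and Tang [8] obtain superconstant factors, but for general precedence graphs rather than chains. Our proof gives factors approaching 2 for both preemptive and unit-length job shops with constantly many machines, where jobs may revisit machines.

We borrow several tools. Random delays come from [10], and jobs that change machines at very different frequencies appear in [11, 6]. Our code uses the standard linearization of quadratic equations [12]. Our folding step follows sum-check [13] and inner-product arguments [14], and its analysis adapts distance-preservation arguments for codes [15, 16]. Interactive proofs were used for the hardness of string problems in [17], and shifts at many scales appear in [18]. What we add is a way to carry the prover's messages in small delays of processes, with almost no idle time, and a reduction that turns rejection into a doubled makespan.

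## 3. APPROXIMATE SOLUTIONS

### A. The Scheduling Problem

There are $B_i\ge1$ cores of type $i$, for $i=1,\dots,k$. There are $N$ processes with $P$ phases in total, listed explicitly. A phase has a positive rational or infinite execution time $T_i$ on type $i$, and at least one of these times is finite. Running it there for time $t$ completes a fraction $t/T_i$ of it.

The phases of a process run in order. At any moment a core runs at most one process and a process uses at most one core. Preemption and migration are free. We write OPT for the minimum makespan.

A preemptive open shop can be scheduled, in polynomial time, with makespan equal to the larger of its maximum job length and maximum machine load [19]. Suppose that process $j$ must spend time $t_{ji}$ on type $i$, in any order. Dividing $t_{ji}$ evenly among $\min(B_i,N)$ cores gives a schedule of length

$$\max\Big\{\max_j\sum_i t_{ji},\ \max_i\frac1{B_i}\sum_j t_{ji}\Big\}.\tag{1}$$

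We apply (1) to short slots in which no process changes phase.

### B. Plans for Groups of Processes

Let $1/\gamma$ be a large integer, depending only on $k$ and $\varepsilon$. We guess a number $T$ with $\mathrm{OPT}\le T\le(1+\gamma)\mathrm{OPT}$ and set

$$H_0=\frac P{\gamma^2},\quad W=\frac P\gamma,\quad H=H_0+W+P,\quad \Delta=\frac T{H_0-P},\quad M=\frac{2kN}{\gamma^3},\quad \lambda=1+2\gamma .$$

Cut each phase into $MH_0$ equal pieces, and call their endpoints *grid points*. A piece takes time at most $\Delta/M$ on its fastest type.

We also guess a set of at most $k/\gamma^4$ *heavy* processes. They form one group, and every other process forms a group by itself. A *state* of a group specifies a grid point for each member. A *step* from one state to another specifies *shares* $y_{ji}\ge0$, all multiples of $1/M$, such that:

1. Each member $j$ stays put or advances within a single phase. Spending time $y_{ji}\Delta$ on each type $i$ suffices for this advance.
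2. Each member has $\sum_i y_{ji}\le\lambda$.
3. The heavy group has $\sum_j y_{ji}\le\lambda B_i$ for all $i$. Any other group has $y_{ji}\le\lambda\gamma^2B_i$ for all $i$.

A *plan* is a sequence of $H$ steps, one per slot, from the initial state to the final state. Plans are paths in a layered graph, so a unit flow in that graph describes a random plan. We solve the following linear program:

> Find a unit flow for each group such that, in each slot, the expected total share of all processes on type $i$ is at most $\lambda B_i$.

**Lemma 1.** *The linear program is feasible for some choice of the heavy processes.*

*Proof.* Take an optimal schedule. Whenever a phase completes, pause all cores until the next multiple of $\Delta$. The result occupies at most $H_0$ slots of length $\Delta$, and in each slot each process works on at most one phase. Let $y_{ji}(s)$ be the fraction of slot $s$ that $j$ spends on type $i$.

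Put $w_j=\sum_{s,i}y_{ji}(s)/B_i$, and call $j$ heavy if $w_j>\gamma^2P$. Since $\sum_jw_j\le kH_0$, at most $k/\gamma^4$ processes are heavy.

For every other process, spread its work in slot $s$ evenly over

$$\max\Big\{1,\Big\lceil\max_i \frac{y_{ji}(s)}{\gamma^2B_i}\Big\rceil\Big\}$$

consecutive slots, postponing its later work accordingly. Its shares are now at most $\gamma^2B_i$. No work is postponed by more than $w_j/\gamma^2\le P$ slots.

Next, delay each group by a uniformly random number of slots in $\{0,\dots,W-1\}$. The work that can land in a given slot comes from at most $W+P$ original slots. Each part of it lands there with probability at most $1/W$. The expected total share on type $i$ is therefore at most $(1+\gamma)B_i$.

Finally, round the progress of each process at each slot boundary up to a grid point. This requires at most one extra piece per process and slot, which we provide on the fastest type. Round all shares up to multiples of $1/M$. Each share grows by at most $2/M=\gamma^3/(kN)$ in total, so all constraints hold with $\lambda=1+2\gamma$. ∎

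### C. Rounding the Plans

The light processes will have a nearly constant total demand. The next lemma bounds the cost of fluctuations in the heavy group.

**Lemma 2.** *Let $k\ge2$, and let $U_1,\dots,U_k\in[0,1]$ be possibly dependent random variables with means $a_i$. Then $\mathbb E\max_i(U_i-a_i)^+\le1-1/k$.*

*Proof.* We have $(U_i-a_i)^+\le(1-a_i)U_i$. Let $I$ be an index maximizing the right-hand side, and put $\pi_i=\mathbb E[U_i\mathbf 1_{I=i}]$. Then $\pi_i\le a_i$ and $s=\sum_i\pi_i\le1$. The expectation is at most

$$\sum_i\pi_i(1-a_i)\le\sum_i\pi_i(1-\pi_i)\le s-s^2/k\le1-1/k.\qquad∎$$

Draw the plans of the groups independently. In a given slot, let $U_i$ be the total share of the heavy group on type $i$, divided by $\lambda B_i$. Define $V_i$ in the same way for all the other processes together. Their means $a_i$ and $b_i$ satisfy $a_i+b_i\le1$. Since $V_i$ is a sum of independent variables in $[0,\gamma^2]$, its variance is at most $\gamma^2$.

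By (1), the slot can be executed in time $\lambda\Delta\max\{1,\max_i(U_i+V_i)\}$. Using $|x|\le\gamma/2+x^2/(2\gamma)$, this is at most

$$\lambda\Delta\Big[1+\max_i(U_i-a_i)^++\sum_i\Big(\frac\gamma2+\frac{(V_i-b_i)^2}{2\gamma}\Big)\Big].\tag{2}$$

Execute the slots in order. By Lemma 2, the sum of (2) over all slots has expectation at most

$$\lambda H\Delta\,(2-1/k+k\gamma)\le(2-1/k+O(k\gamma))\,\mathrm{OPT}.$$

To remove the randomness, fix the plans one group at a time, keeping the numbers $a_i,b_i$ unchanged. The conditional expectation of (2) depends only on the current group's step in that slot. It can be computed from the flows of the unfixed groups. A shortest path therefore gives a plan that does not increase the conditional expectation of the sum.

Now let $k=2$. If $B_i\ge2/\gamma^5$, then $U_i\le\gamma$. For any single type, $\mathbb E(U_i-a_i)^+\le a_i(1-a_i)\le1/4$. The bound of Lemma 2 thus improves to $1/4+\gamma$ if one type has this many cores, and to $\gamma$ if both do.

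### D. Time Complexity

Let $T_0$ be the sum of the fastest execution times of all phases. Since $T_0/N\le\mathrm{OPT}\le T_0$, it suffices to try $O(\gamma^{-1}\log 2N)$ values of $T$. There are $N^{O(k/\gamma^4)}$ choices of heavy processes. Each group has constant size, so each layered graph has polynomial size. We round every feasible linear program and keep the best schedule. This proves Theorem 1.

## 4. THE LIMIT OF EFFICIENT SCHEDULING

We reduce from the solvability of a system of quadratic equations over $\mathbb F_2$, which is NP-complete [20]. Let $\nu$ be the size of the system. We first state a gap theorem for strings and derive Theorem 2 from it. Sections 4.C–4.F then prove the gap theorem. Notation is independent of Section 3.

### A. An Alignment Problem

An instance has three alphabets $\Lambda,\Sigma,\Gamma$ and a set of *accepted* triples in $\Lambda\times\Sigma\times\Gamma$. It also has a *reference string* $A\in\Lambda^\ell$ and *probe strings* $D_1,\dots,D_n\in\Gamma^{\tilde\ell}$.

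An *alignment* is a subset of $[\ell]\times[\tilde\ell]$ that is a chain in the coordinatewise order. If it contains $(p,\tilde p)$, we call $\tilde p$ a *partner* of $p$. A position may have many partners. Given alignments $\Pi_1,\dots,\Pi_n$, define

$$\mathrm{val}(p)=\frac1n\max_{\sigma\in\Sigma}\big|\{c:\ (A(p),\sigma,D_c(\tilde p))\text{ is accepted for some }(p,\tilde p)\in\Pi_c\}\big|.$$

**Theorem 3.** *Fix a rational $\delta\in(0,1)$. In deterministic time $\nu^{O((\log\log\nu)^2)}$, a quadratic system can be converted to an instance with alphabet sizes $(2/\delta)^{O(1)}$ and $(1-\delta)\ell\le\tilde\ell\le\ell$, such that the following hold.*

*(a) If the system is solvable, there are $X\in\Sigma^\ell$ and strictly increasing maps $\psi_c:[\tilde\ell]\to[\ell]$ such that $(A(p),X(p),D_c(\tilde p))$ is accepted whenever $p=\psi_c(\tilde p)$.*

*(b) Otherwise, all choices of alignments satisfy $\sum_p\mathrm{val}(p)\le\delta\ell$.*

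Repeating every probe the same number of times preserves both properties.

### B. From Alignments to Schedules

We create a few *long* processes, whose relative delays encode $X$, and one *short* process per probe. In case (a), all of them can run together. In case (b), some long process obstructs almost all the work of the short ones.

**Cores.** Fix an integer $q\ge2$, put $J=q^4$, and apply Theorem 3 with $\delta=1/J$. Let $s=q|\Sigma|$ and $Z=6Js^3$. Following the usual construction of Sidon sets [21], assign the numbers

$$J(u+2su^2),\qquad u=1,\dots,s,$$

bijectively to the pairs $(i,\sigma)\in[q]\times\Sigma$, and call them $e_i(\sigma)$. They are multiples of $J$ in $(0,Z/2]$, and

$$\text{for } i\ne j,\text{ the residue of } e_i(\sigma)-e_j(\sigma^*)\text{ modulo }Z\text{ determines }\sigma.\tag{3}$$

Indeed, the residue determines the integer $(u-v)+2s(u^2-v^2)$. Reducing it modulo $2s$ gives $u-v\ne0$. We then obtain $u+v$, and hence $u$.

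The cores are the triples in $[q]\times\Lambda\times\mathbb Z_Z$. Their number $m$ is at most $q^{c_0}$ for an absolute constant $c_0$. We also number them $0,\dots,m-1$. By repeating probes, assume $n\ge m$.

**Long processes.** For each $i\in[q]$ there is one long process. For $p=1,\dots,\ell$ in turn, it has phases $x=0,\dots,JZ-1$. Phase $x$ takes time $nJ$ on core $(i,A(p),x\bmod Z)$. The process has $N_0=\ell JZ$ phases and total length $T=nJN_0$.

**Short processes.** For each $c\in[n]$ there is one short process. For $\tilde p=1,\dots,\tilde\ell$ in turn, it has *stages* $y=0,\dots,JZ-1$. Stage $y$ *avoids* the cores

$$(i,\ \xi,\ (y-e_i(\sigma))\bmod Z)\qquad\text{with } i\in[q]\text{ and }(\xi,\sigma,D_c(\tilde p))\text{ accepted}.$$

A stage consists of $J$ identical *sweeps*. A sweep has one unit-length phase on every core $z$ that is not avoided, in increasing order of $(z+c)\bmod n$. Sweeps are nonempty, since the last coordinate of an avoided core is congruent to $y$ modulo $J$. The total number of sweeps is $n\tilde\ell J^2Z$, which lies between $(1-\delta)T$ and $T$.

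**Lemma 3.** *If the system is solvable, then $\mathrm{OPT}\le(1+\delta)T$.*

*Proof.* Divide time into $\ell$ frames. Each frame has $(J+1)Z$ periods of length $nJ$, numbered from 0.

In frame $p$, long process $i$ runs its phase $x$ for position $p$ in period $x+e_i(X(p))$. In frame $\psi_c(\tilde p)$, short process $c$ runs its stage $y$ for position $\tilde p$ in period $y$. Each sweep receives $n$ time units and visits core $z$ at offset $(z+c)\bmod n$.

These offsets are distinct for different cores of one sweep, and for different short processes on one core. Long processes use disjoint sets of cores. In period $y$ of frame $p$, long process $i$ can only be on core $(i,A(p),y-e_i(X(p)))$. By Theorem 3(a), every stage then running avoids that core. ∎

**Lemma 4.** *If the system is unsolvable, then $\mathrm{OPT}\ge(2-2/q-2\delta)T$.*

*Proof.* Take any schedule, with makespan $t^f$. The completion times of all but the last phase of long process $i$ cut $[0,t^f)$ into $N_0$ half-open *windows*, one per phase. Call a sweep *$i$-free* if it avoids the core of the phase in whose window it starts.

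We first show that, for $i\ne j$, few sweeps are both $i$-free and $j$-free. Call such sweeps *doubly free*.

Let $\Pi_c$ contain $(p,\tilde p)$ whenever a sweep of process $c$ for position $\tilde p$ starts in a window of process $i$ for position $p$. Both positions are nondecreasing in time, so $\Pi_c$ is an alignment.

Consider a window $o$ of $i$, with position $p(o)$ and core $(i,A(p(o)),x)$. Consider also a window of $j$ whose core has last coordinate $x^*$. Suppose that a doubly free sweep of process $c$, in stage $y$ of position $\tilde p$, starts in both windows. Then

$$x\equiv y-e_i(\sigma),\qquad x^*\equiv y-e_j(\sigma^*)\pmod Z$$

for some $\sigma,\sigma^*$ such that $(A(p(o)),\sigma,D_c(\tilde p))$ is accepted. By (3), the two windows determine $\sigma$. So at most $n\,\mathrm{val}(p(o))$ processes start a doubly free sweep in their intersection.

Let $d(o)$ be the number of windows of $j$ that meet $o$. Then $\sum_od(o)\le2N_0$, and Theorem 3(b) gives $\sum_o\mathrm{val}(p(o))\le\delta N_0$. By Cauchy–Schwarz, the number of pairs $(o,c)$ such that $c$ starts a doubly free sweep in $o$ is at most

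$$n\sum_o\min\{1,\ d(o)\,\mathrm{val}(p(o))\}\le n\sum_o\sqrt{d(o)\,\mathrm{val}(p(o))}\le nN_0\sqrt{2\delta}.$$

For each such pair, list the stages of $c$ that start a doubly free sweep in $o$. The first stages of all the lists contain at most $\sqrt{2\delta}\,T$ sweeps in total.

Every stage in one list has $y\equiv x\pmod J$. Hence each later stage in the list is immediately preceded by $J-1$ stages of $c$ that run entirely within $o$. These sets of $J-1$ stages are pairwise disjoint, also across lists. The later stages therefore contain at most $T/(J-1)$ sweeps. The number of doubly free sweeps is thus at most

$$\Big(\sqrt{2\delta}+\frac1{J-1}\Big)T\le\frac{2T}{q^2}.$$

By inclusion–exclusion, the numbers of $i$-free sweeps, summed over $i$, total at most $T+\binom q2\,2T/q^2\le2T$. Fix an $i$ with at most $2T/q$ such sweeps.

In each window of $i$, the core of that window spends time $nJ$ on process $i$. It spends one more unit on every sweep that lies within the window and is not $i$-free. At most $n$ sweeps start in the window and finish after it. Summing over the windows gives

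$$t^f\ge T+(1-\delta)T-2T/q-nN_0=(2-2/q-2\delta)T.\qquad∎$$

*Proof of Theorem 2.* The ratio between the bounds of Lemmas 4 and 3 exceeds $2-3/q$. Given a large $k$, take $q=\lfloor k^{1/c_0}\rfloor$ and add unused cores until there are $k$. Put $\beta=1/(2c_0)$. For large $k$, an algorithm with ratio $2-k^{-\beta}$ would decide the quadratic system in time $\nu^{O((\log\log\nu)^2)}$.

Now let phases run on other cores $k^2$ times more slowly. Cut a schedule into intervals in which every core keeps the same phase. Remove the work done on wrong cores in each interval, and perform it sequentially on the designated cores just after that interval. The makespan grows by a factor of at most $1+1/k$. The gap therefore remains above $2-3/q-2/k$, which exceeds $2-k^{-\beta}$ for large $k$. ∎

The schedule in Lemma 3 uses only integer times. Splitting the long phases into unit operations thus gives the same bound for unit-length job shops.

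### C. A Code for the Quadratic System

We now prove Theorem 3. Put $a=\delta/4$, and let $K$ be the smallest field of characteristic 2 with $|K|\ge16/a^6$. Define

$$\Omega=\{(1,x,y,xy):x,y\in K\}\subseteq K^4.$$

A *word* over a field $F$ has $n$ coordinates, each an element of $F^4$. Coordinate $c$ will belong to probe $c$. For a $K$-linear space $C$ of words and a finite field $F\supseteq K$, write $C(F)$ for the $F$-span of $C$.

**Lemma 5.** *In polynomial time one can construct a $K$-linear space $C\subseteq(K^4)^n$ such that, for every finite field $F\supseteq K$:*

1. *Distinct words of $C(F)$ agree on at most a fraction $a^6/4$ of the coordinates.*
2. *If the system is solvable, then $C$ contains a word in $\Omega^n$.*
3. *Otherwise, every word of $C(F)$ has at most a fraction $a^6/4$ of its coordinates in $\Omega$.*

*Proof.* Assume that the variables are $z_1,\dots,z_\nu$. Take an extension $K^+$ of $K$ with $\nu|K|\le|K^+|\le\nu|K|^2$. List the vectors

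$$(\varphi(1),\varphi(x),\dots,\varphi(x^\nu))$$

for all $x\in K^+$ and all $K$-linear maps $\varphi:K^+\to K$. A nonzero polynomial of degree at most $\nu$ has at most $\nu$ roots. So any nonzero vector in $K^{\nu+1}$ is orthogonal to at most a fraction $2/|K|$ of the list. Consequently, a nonzero matrix $M$ has $\mathbf g^{\top}M\mathbf h=0$ for at most a fraction $4/|K|\le a^6/4$ of the pairs $(\mathbf g,\mathbf h)$ from the list. These pairs are our coordinates.

Consider symmetric matrices $M$ over $K$, indexed by $0,\dots,\nu$, with $M_{ii}=M_{0i}$. Require them to satisfy the linear equations obtained from the system by replacing $z_iz_j$, $z_i$ and $1$ with $M_{ij}$, $M_{0i}$ and $M_{00}$. Let $\mathbf e$ be the unit vector with index 0. Each such matrix gives a word of $C$, whose coordinate $(\mathbf g,\mathbf h)$ is

$$(M_{00},\ \mathbf g^{\top}M\mathbf e,\ \mathbf e^{\top}M\mathbf h,\ \mathbf g^{\top}M\mathbf h).$$

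The last entry gives property 1 for $F=K$. A solution $z$, extended by $z_0=1$, gives property 2 through $M=zz^{\top}$.

Suppose that more than a fraction $a^6/4$ of the coordinates lie in $\Omega$. Then $M_{00}=1$ and $M-(M\mathbf e)(\mathbf e^{\top}M)=0$. The values $z_i=M_{0i}$ therefore satisfy $z_i^2=z_i$ and solve the system. This proves property 3 for $F=K$.

For general $F$, expand a word in a $K$-basis of $F$ containing 1. All its components lie in $C$. Property 1 follows by considering a nonzero component of a difference of words, and property 3 by considering the component of 1. ∎

### D. Folding a Codeword into One Symbol

We describe a procedure with $L$ rounds. In each round a prover sends a message and then receives a random challenge. An honest prover can steer any codeword into a known space of dimension at most one. No prover is likely to bring a distant word close to the code.

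**Fields.** Let $L_0\ge1$ be least with $2^{L_0}\ge\dim C$. Put $Q=|K|^3$, let $d\ge0$ be least with $Q^{2^d}\ge QL_0^2$, and set $L=L_0+d$. Let $F_0=\dots=F_{L_0}$ be the field with $Q^{2^d}$ elements. For $L_0<h\le L$, let $F_h$ be the subfield of $F_{h-1}$ of size $\sqrt{|F_{h-1}|}$. Then $K\subseteq F_L$, $|F_L|=Q$, and

$$\sum_{h=1}^L|F_h|^{-1/2}\le3/\sqrt Q.\tag{4}$$

In round $h$ we split each $x\in F_{h-1}$ as $x=x'+\omega_hx''$ with $x',x''\in F_h$. For $h\le L_0$ we take $x'=x$ and $x''=\omega_h=0$. For $h>L_0$ we fix $\omega_h\in F_{h-1}\setminus F_h$, which determines the splitting. Splitting is additive and injective, and we apply it entrywise.

**One round.** Given $u\in F_{h-1}^4$, a message $v=(v^{(0)},v^{(1)},v^{(2)})\in(F_h^4)^3$ and a challenge $r\in F_h$, define

$$\Phi_h(u,v,r)=v^{(0)}+r\,u'+r^2v^{(1)}+r^3u''+r^4v^{(2)}.\tag{5}$$

For fixed $r$, this map is additive in $(u,v)$. We apply it to words coordinatewise, with a separate message at each coordinate and one common challenge. Starting from a word $u_0$, the procedure forms $u_h=\Phi_h(u_{h-1},v_h,r_h)$ for $h=1,\dots,L$.

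**Lemma 6.** *From $\mathbf r=(r_1,\dots,r_L)$ one can compute a word $Y(\mathbf r)\in C(F_L)$ in polynomial time, with the following property. For each $u_0\in C$ there are messages $v_h$, depending only on $u_0,r_1,\dots,r_{h-1}$, such that $u_L$ is always an $F_L$-multiple of $Y(\mathbf r)$.*

*Proof.* We maintain a list of words in $C(F_h)$ that depends only on the challenges and whose span contains $u_h$. Initially it is a basis of $C$, padded with zero words to length $2^{L_0}$.

For $h\le L_0$, arrange the list in pairs $(y_i,z_i)$. For $h>L_0$, the list is a single word $y$, and we use the single pair $(y',y'')$. In both cases the new list consists of the words $y_i+r_hz_i$. Also in both cases, there are coefficients in $F_h$ with

$$u_{h-1}'=\sum_i(a_iy_i+b_iz_i),\qquad u_{h-1}''=\sum_i(c_iy_i+d_iz_i).$$

For $h>L_0$ this follows from $\omega_h^2\in F_h+\omega_hF_h$. The polynomial

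$$\sum_i(b_i+a_ir+d_ir^2+c_ir^3)(y_i+rz_i)$$

has coefficient $u_{h-1}'$ at $r$ and coefficient $u_{h-1}''$ at $r^3$. Send its other three coefficients as $v_h$. Then $u_h$ is its value at $r_h$, which lies in the span of the new list. Let $Y(\mathbf r)$ be the only word of the last list. ∎

For a word $u$ over $F_h$, let $\mathrm{agr}_h(u)$ be the larger of $a$ and the maximum fraction of coordinates on which $u$ agrees with a word of $C(F_h)$.

**Lemma 7.** *For any word $u$ over $F_{h-1}$, any messages $v$, and uniformly random $r\in F_h$,*

$$\mathbb E\,\mathrm{agr}_h(\Phi_h(u,v,r))\le\mathrm{agr}_{h-1}(u)+41a^{-6}|F_h|^{-1/2}.$$

*Proof.* Write $U(r)=\Phi_h(u,v,r)$, $b=\mathrm{agr}_{h-1}(u)$ and $\eta=|F_h|^{-1/2}$. Let $E$ be the set of $r$ with $\mathrm{agr}_h(U(r))>b+\eta$. It suffices to show $|E|\le40/(\eta a^6)$, since the expectation is then at most $b+\eta+40\eta a^{-6}$. Suppose that $E$ is larger.

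For each $r\in E$, choose $w_r\in C(F_h)$ that agrees with $U(r)$ on a set $I_r$ of density greater than $b+\eta\ge a$. Draw $\rho_1,\dots,\rho_6$ independently and uniformly from $E$. By convexity, the expected density of $I_{\rho_1}\cap\dots\cap I_{\rho_6}$ is at least $a^6$. This density therefore exceeds $a^6/4$ with probability at least $3a^6/4$. The first five draws contain a repetition with probability at most $10/|E|<a^6/4$.

We can thus fix distinct $\rho_1,\dots,\rho_5$ such that the density exceeds $a^6/4$ for all $\rho_6$ in a set $E^*\subseteq E$ with

$$|E^*|\ge a^6|E|/2>20/\eta.$$

Let $V(r)=\sum_{j=0}^4r^jV_j$, with $V_j\in C(F_h)$, interpolate $w_{\rho_1},\dots,w_{\rho_5}$. At each coordinate in $I_{\rho_1}\cap\dots\cap I_{\rho_5}$, the polynomials $U$ and $V$ are identical. Property 1 of Lemma 5 now gives $w_r=V(r)$ for all $r\in E^*$.

At any coordinate where $U$ and $V$ are identical, $u$ agrees with $V_1+\omega_hV_3\in C(F_{h-1})$. Such coordinates have density at most $b$. Every other coordinate lies in $I_r$ for at most four values $r\in E^*$. Averaging over $E^*$ gives $b+\eta<b+4/|E^*|$, a contradiction. ∎

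### E. Encoding the Messages by Shifts

We now write the procedure into strings. A probe sends the bit 1 by shifting one digit of its position by one. Digits have a large range, so these shifts waste few positions.

**Positions.** Identify $K^4$ additively with $\mathbb F_2^{b_0}$. For $h\ge1$, identify the message space $(F_h^4)^3$ additively with $\mathbb F_2^{b_h}$. Put

$$b=\sum_{h=0}^Lb_h,\qquad R=\lceil b/\delta\rceil,\qquad G=\lceil L/a\rceil.$$

The reference positions are the tuples

$$(\tau_0;\ \tau_1,g_1,r_1;\ \dots;\ \tau_L,g_L,r_L),\qquad\tau_h\in\{0,\dots,R\}^{b_h},\quad g_h\in[G],\quad r_h\in F_h,$$

in lexicographic order, with a fixed order on each field. Probe positions are defined in the same way, but with $\tau_h\in\{0,\dots,R-1\}^{b_h}$. Thus

$$1\ge\tilde\ell/\ell=\Big(\frac R{R+1}\Big)^b\ge1-\delta.$$

The digits $g_h$ only repeat parts of a string. They will stop an alignment from choosing a message after seeing its challenge.

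**Letters.** For a position of either kind, let $t_h=\tau_h\bmod2$. We read $t_0$ as an element of $K^4$ and the other $t_h$ as messages. Define

$$\alpha_0=t_0,\qquad\alpha_h=\Phi_h(\alpha_{h-1},t_h,r_h).$$

Define also a fingerprint of the challenges by $f_0=r_0=0$ and

$$f_h=f_{h-1}'+r_hf_{h-1}''+r_h^2r_{h-1}'+r_h^3r_{h-1}''.\tag{6}$$

Different pairs $(f_{h-1},r_{h-1})$ give different polynomials in $r_h$ in (6).

The letter $A(p)$ is the tuple $(t_0,\alpha_L,f_L,r_L)$ of $p$. The letter $D_c(\tilde p)$ is the same tuple for $\tilde p$, together with coordinate $c$ of $Y(\mathbf r(\tilde p))$. Let $\Sigma=F_L$. The triple $(A(p),\sigma,D_c(\tilde p))$ is accepted when

$$t_0(p)+t_0(\tilde p)\in\Omega,\qquad(f_L,r_L)(p)=(f_L,r_L)(\tilde p),\qquad\alpha_L(p)+\alpha_L(\tilde p)=\sigma\,Y(\mathbf r(\tilde p))_c.\tag{7}$$

These conditions depend only on the three letters. All alphabets have size $|K|^{O(1)}=(2/\delta)^{O(1)}$.

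*Proof of Theorem 3(a).* Take $u_0\in C\cap\Omega^n$ and the messages of Lemma 6. Put $v_0=u_0$. Define $\psi_c(\tilde p)$ by keeping all $g_h$ and $r_h$, and adding to each $\tau_h$, as integers, the bits of coordinate $c$ of $v_h$. The shift of a digit depends only on earlier digits, so $\psi_c$ is strictly increasing.

Let $X(p)$ be a scalar with $u_L=X(p)Y(\mathbf r)$ for $\mathbf r=\mathbf r(p)$. If $p=\psi_c(\tilde p)$, the two positions have the same challenges. Also $t_h(p)+t_h(\tilde p)=(v_h)_c$ for all $h$, because the characteristic is 2. Additivity of (5) gives $\alpha_L(p)+\alpha_L(\tilde p)=(u_L)_c$. All three conditions in (7) follow. ∎

*Proof of Theorem 3(b).* Extend each $\Pi_c$ to a maximal chain. This cannot decrease val, and it gives every reference position a partner.

For $1\le h\le L$, an *$h$-block* is a maximal set of reference positions that share all digits before $r_h$. The $h$-blocks are intervals of equal length. The *$h$-prefix* of a probe position consists of its digits before $g_h$. For a pair $(p,c)$, let $\tilde p^{(h)}$ be the first probe position that $\Pi_c$ pairs with a position in the $h$-block of $p$.

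We discard two kinds of pairs $(p,c)$.

First, discard $(p,c)$ if, for some $h$, the partners of the $h$-block of $p$ do not all have the same $h$-prefix. The prefix is nondecreasing along $\Pi_c$, so there are fewer such blocks than $h$-prefixes. There are at least $G$ times as many $h$-blocks as $h$-prefixes. Summing over $h$, we discard at most a fraction $L/G\le a$ of the pairs.

Second, discard $(p,c)$ if, for some $h$, the positions $p$ and $\tilde p^{(h)}$ have different pairs $(f_{h-1},r_{h-1})$ but their polynomials (6) agree at $r_h(p)$. Both polynomials are fixed on an $h$-block, and $r_h$ is uniform on it. By (4), we discard at most a further fraction $\sum_h3/|F_h|\le9/\sqrt Q$.

Next we extract a prover from the alignments. For each $p$, define a word $u_0$ and messages $v_1,\dots,v_L$ by

$$(u_0)_c=t_0(p)+t_0(\tilde p^{(1)}),\qquad(v_h)_c=t_h(p)+t_h(\tilde p^{(h)}),$$

except that a coordinate of $u_0$ outside $\Omega$ is replaced by $(1,0,0,0)$. Put $u_h=\Phi_h(u_{h-1},v_h,r_h(p))$.

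Since $u_0\in\Omega^n$, property 3 of Lemma 5 gives $\mathrm{agr}_0(u_0)=a$. On each $h$-block, $u_{h-1}$ and $v_h$ are fixed and $r_h$ is uniform. For a uniformly random $p$, Lemma 7 and (4) therefore give

$$\mathbb E\,\mathrm{agr}_L(u_L)\le a+123a^{-6}/\sqrt Q.\tag{8}$$

Now let $(p,c)$ be a retained pair, and suppose that (7) holds for a symbol $\sigma$ and a partner $\tilde p$. For every $h$, the positions $\tilde p$ and $\tilde p^{(h)}$ have the same $h$-prefix. In particular, they have the same $t_0$, $t_h$, $f_{h-1}$ and $r_{h-1}$.

By (7), $p$ and $\tilde p$ have the same $(f_L,r_L)$. If they have the same $(f_h,r_h)$, the second discarding rule forces them to have the same $(f_{h-1},r_{h-1})$. By downward induction, all their challenges coincide. The first condition in (7) shows that $(u_0)_c$ was not replaced. Additivity of (5) then gives

$$(u_L)_c=\alpha_L(p)+\alpha_L(\tilde p)=\sigma\,Y(\mathbf r(p))_c.$$

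The word $\sigma Y(\mathbf r(p))$ lies in $C(F_L)$ and does not depend on $c$. For each $p$ and $\sigma$, at most $n\cdot\mathrm{agr}_L(u_L)$ retained pairs can therefore satisfy (7). Adding the discarded pairs to (8), and using $\sqrt Q\ge64a^{-9}$, we obtain

$$\mathbb E\,\mathrm{val}(p)\le2a+132a^{-6}/\sqrt Q\le2a+3a^3\le\delta.\qquad∎$$

### F. Time Complexity

For fixed $\delta$ we have $n=\nu^{O(1)}$, $L=O(\log\nu)$ and $|F_0|\le(QL_0^2)^2$. Hence $b$ and $R$ are $O(\log\nu\log\log\nu)$, and

$$\ell=(R+1)^b\,G^L\prod_{h=1}^L|F_h|=\nu^{O((\log\log\nu)^2)}.$$

Each letter is computable in time polynomial in $\nu$. The scheduling instance of Section 4.B has $O(n\ell)$ phases, even after they are split into unit operations. This completes the proofs of Theorems 3 and 2.

## 5. CONCLUSIONS AND FUTURE WORK

Without phases, preemptive HEMC scheduling can be solved exactly in polynomial time. With phases and a fixed number $k\ge2$ of core types, we have shown how to come within a factor $2-1/k+\varepsilon$ of the optimum. Under the stated complexity assumption, a factor of $2-k^{-\beta}$ is out of reach for large $k$, even with exact profiles and free migration.

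We have not determined the best ratio for any particular $k\ge2$, including big-small systems, and our lower bound does not cover types that are ranked by speed. We also do not know whether $\mathrm P\ne\mathrm{NP}$ suffices for Theorem 2. Finally, the running time in Theorem 1 is a polynomial of very high degree, and a faster algorithm with the same guarantee would be needed in practice.
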